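# UNIFORM ASYMPTOTIC VALIDITY OF THE BAYES-INSPIRED INDIFFERENCE ZONE PROCEDURE: UNKNOWN VARIANCES AND MANY ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An indifference-zone procedure must select the best of $k$ alternatives with probability at least $P^*$ whenever the best mean leads the others by $\delta$ or more. Toscano-Palmerin and Frazier (2015) showed that the Bayes-inspired Indifference Zone (BIZ) procedure does so in the limit $\delta\to0$ for non-normal samples, provided the variances are known, $k$ is fixed, and the means are $\delta$ times a fixed vector. For $P^*>1/2$ we remove all three restrictions, and in particular prove their conjecture on unknown variances. We show that the worst-case probability of correct selection over the entire preference zone converges to $P^*$. The number of alternatives may grow exponentially in a power of $1/\delta$ for sub-Gaussian samples, and like $\delta^{-\gamma}$, for any $\gamma<p-2$, for samples with bounded $p$th moments. The exponent $p-2$ cannot be increased.

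## 1 INTRODUCTION

Simulation is often used to choose among finitely many designs, such as the staffing plans of a call center. Deciding how long to simulate each design, and which one to choose, is the ranking and selection problem. In its indifference-zone (IZ) formulation (Bechhofer 1954), the best alternative must be chosen with probability at least $P^*$ whenever its mean exceeds all others by at least $\delta$. Such mean vectors form the preference zone.

Sequential procedures such as those of Paulson (1964) and Kim and Nelson (2001) obtain this guarantee from Bonferroni's inequality, which makes them conservative when the number $k$ of alternatives is large. Kim and Nelson (2006) proved validity as $\delta\to0$, for fixed $k$, of procedures of this kind with non-normal output and updated variance estimates. Li, Fan, and Hong (2025) study heavy tails with large $k$, for procedures that have a fixed sampling budget.

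The Bayes-inspired Indifference Zone (BIZ) procedure of Frazier (2014) avoids Bonferroni's inequality, and its guarantee is tight in continuous time. That guarantee needs normal samples with known variances of a special form. The usual treatment of unknown and unequal variances makes BIZ a heuristic, as Dieker and Kim (2021) point out.

The closest earlier result is that of Toscano-Palmerin and Frazier (2015). For non-normal samples with known variances, fixed $k$, and means $\delta a$ with $a$ fixed, they show that the probability of correct selection (PCS) satisfies $\inf_a\lim_{\delta\to0}\mathrm{PCS}=P^*$. They conjecture that asymptotic validity extends to unknown variances.

Our contribution is to prove, for $P^*>1/2$, that
$$\lim_{\delta\to0}\ \inf\ \mathrm{PCS}=P^*,$$
where the infimum runs over the whole preference zone and over a class of sampling distributions. This strengthens the earlier theorem in three ways.

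1. The variances may be unknown. For fixed $k$ and fixed continuous noise distributions, a first stage of two samples suffices.
2. The infimum is taken before the limit, so how small $\delta$ must be does not depend on the unknown means.
3. The number of alternatives may grow as $\delta\to0$. This is the setting for which BIZ was designed, and a finite-dimensional diffusion limit does not describe it.

We also show by example that our growth exponent under a $p$th moment bound is sharp, and that uniform validity can fail when $P^*<1/2$.

Several ideas in the proof come from elsewhere. When the elimination threshold stays positive, we follow the continuity approach of Toscano-Palmerin and Frazier (2015). Lemma 3 is the likelihood-ratio argument underlying the procedures of Bechhofer, Kiefer, and Sobel (1968). Lemma 4 uses iterated maximal inequalities as in Cairoli (1970) and size-biasing as in Lyons, Pemantle, and Peres (1995). The compactness step in Lemma 5 is standard for particles that interact through hitting times (Delarue et al. 2015).

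Section 2 states the problem and Section 3 describes BIZ. Section 4 proves the main theorem, Section 5 gives the examples, and Section 6 concludes.

## 2 INDIFFERENCE-ZONE RANKING AND SELECTION

The $i$th sample from alternative $x\in\{1,\dots,k\}$ is $\mu_x+\xi_{xi}$. The noise variables are independent, and $\xi_{xi}$ has distribution $F_x$, with mean $0$ and variance $\lambda_x^2$. Each $F_x$ belongs to a fixed class $\mathcal F$ whose variances are bounded away from $0$ and $\infty$.

We write $b$ for the alternative with the largest mean and call the others *inferior*. The preference zone is
$$\mathrm{PZ}(\delta)=\{\mu\in\mathbb R^k:\ \mu_b-\mu_x\ge\delta\text{ for all }x\ne b\}.$$
The PCS is the probability that the procedure stops and selects $b$. The IZ guarantee requires $\mathrm{PCS}\ge P^*$ throughout $\mathrm{PZ}(\delta)$. Except in Section 5, $P^*\in(1/2,1)$ is fixed.

## 3 THE BAYES-INSPIRED IZ (BIZ) PROCEDURE

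BIZ keeps a set $A$ of contenders. At stage $t$, alternative $x$ has received $n_{tx}$ samples, with sample mean $\bar Y_{tx}$ and sample variance $\hat\lambda^2_{tx}$. For $x\in A$ put
$$q_{tx}(A)=\frac{\exp(\delta\beta_t\bar Y_{tx})}{\sum_{y\in A}\exp(\delta\beta_t\bar Y_{ty})},\qquad \beta_t=\frac{\sum_{y\in A}n_{ty}}{\sum_{y\in A}\hat\lambda^2_{ty}}.$$

**Algorithm (Frazier 2014).** The parameters are $c\in[0,1-(P^*)^{1/(k-1)}]$, a first-stage size $n_0$, and positive integers $B_1,\dots,B_k$.

1. Sample each alternative $n_0$ times. Set $A=\{1,\dots,k\}$, $P=P^*$ and $t=0$.
2. If $\max_{x\in A}q_{tx}(A)\ge P$, stop and select a maximizer.
3. While $\min_{x\in A}q_{tx}(A)\le c$, take a minimizer $x$, replace $P$ by $P/(1-q_{tx}(A))$, and remove $x$ from $A$.
4. Take $z\in\arg\min_{x\in A}n_{tx}/\hat\lambda_{tx}^2$. Bring the sample size of each $x\in A$ up to
$$n_{t+1,x}=\max\{n_{tx},\lceil\hat\lambda^2_{tx}(n_{tz}+B_z)/\hat\lambda^2_{tz}\rceil\}.$$
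Increase $t$ by one and return to Step 2.

A run in which a sample variance is zero counts as an incorrect selection. Known variances are used in place of their estimates. In that case $n_0=0$ is allowed, with $q_{0x}=1/k$. For known variances we also cover the variant of Toscano-Palmerin and Frazier (2015), in which $z$ is fixed and $n_{tx}=\max\{n_0,\lceil\lambda_x^2(n_0+tB_z)/\lambda_z^2\rceil\}$.

We often use the bound
$$kc\le\kappa:=\sup_{j\ge2}j\big(1-(P^*)^{1/(j-1)}\big)<1.$$
Each term is below $1$ because $(1-1/j)^{j-1}\le1/2<P^*$, and the terms tend to $-\log P^*<1$.

The continuous-time procedure observes $j\ge 2$ independent Brownian motions $X_x$ with unit variance and uses $q_x=e^{X_x}/\sum_{y\in A}e^{X_y}$. It selects $x$ when $q_x$ reaches $P$. When $q_x$ reaches $c$, it removes $x$ and divides $P$ by $1-c$. We need the following part of Theorem 1 of Frazier (2014).

**Continuous-time guarantee.** *Suppose one drift exceeds all others by at least $1$, the initial threshold is $P_1\in(1/j,1)$, and $0\le c\le1-P_1^{1/(j-1)}$. Then the largest drift is selected with probability at least $P_1$.*

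## 4 ASYMPTOTIC VALIDITY WITH KNOWN OR UNKNOWN VARIANCES

We let $k\ge2$, $c$, $n_0$ and the $B_x$ depend on $\delta$, and put $\ell=1+\log k$. We always assume that the $B_x$ are uniformly bounded and that
$$(n_0+1)\,\delta^2\ell^2\to0.\tag{1}$$
We also assume one of the following conditions.

**(A)** The number $k$ is bounded, and $\xi^2$ is uniformly integrable over $\mathcal F$. If the variances are unknown, then either $n_0\to\infty$, or $n_0\ge2$ and $\sup_{\mathcal F}\mathbb P(|\xi_1-\xi_2|\le y)\to0$ as $y\downarrow0$.

**(B)** For some $p>2$ and $\gamma<p-2$, we have $\sup_{\mathcal F}\mathbb E|\xi|^p<\infty$ and $k=O(\delta^{-\gamma})$. If the variances are unknown, then $n_0/k^{2/(p-2)}\to\infty$.

**(C)** For some $a>0$, we have $\sup_{\mathcal F}\mathbb Ee^{a\xi^2}<\infty$. If the variances are unknown, then $\delta\ell^3\to0$ and $n_0/\ell\to\infty$.

Thus (C) allows $\log k=o(1/\delta)$ with known variances and $\log k=o(\delta^{-1/3})$ with unknown variances.

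### 4.1 Proof Outline

We first couple the samples with Brownian motions. After a short initial phase, BIZ acts like the continuous-time procedure with every comparison perturbed by a factor close to $1$ (Lemmas 1 and 2).

The main step is to show that such perturbations cost little, uniformly in $k$, even if they are chosen with knowledge of the best alternative and of the future (Lemma 6). There are three cases.

- If $c$ stays positive, then $k$ is bounded and a continuity argument applies.
- If $c\to0$ and the best alternative overtakes the rest in bounded time, only boundedly many alternatives compete with it.
- If overtaking takes a long time, the elimination boundary has a deterministic limit. The chance of losing the best alternative at this boundary is offset by the rise in $P$. A perturbation may still delay a correct selection, but a shift of the best path removes the delay and barely changes its law.

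### 4.2 Preliminaries for the Proof of the Main Theorem

Let $Y_x(n)=\sum_{i\le n}\xi_{xi}$, and let $\hat\lambda_x^2(n)$ be the variance used for $x$ after $n$ samples. Limits are taken along an arbitrary sequence of problems with $\delta\to0$, $\mu\in\mathrm{PZ}(\delta)$ and $F_x\in\mathcal F$.

**Lemma 1.** *Let $N=O(\ell/\delta^2)$. The noise can be coupled with independent standard Brownian motions $W_x$ so that, in probability,*
$$\max_{x,\ n\le N}\big|\delta Y_x(n)/\lambda_x^2-W_x(\delta^2n/\lambda_x^2)\big|\to0,\tag{2}$$
$$\max_{x,\ n_0\le n\le N}\big(\hat\lambda_x^2(n)+1/\hat\lambda_x^2(n)\big)=O_{\mathbb P}(1),\tag{3}$$
$$\delta^2\ell^2\max_{x,\ n_0\le n\le N}n\,|\hat\lambda_x^2(n)-\lambda_x^2|\to0.\tag{4}$$

*Proof.* Statements (3) and (4) need proof only for unknown variances. We drop the index $x$.

Under (A), statement (2) follows from the functional central limit theorem for Lindeberg arrays and Skorohod's representation (Billingsley 1999). The sample variance is a reverse martingale, so
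$$\mathbb P\Big(\sup_{n\ge n_1}|\hat\lambda^2(n)-\lambda^2|>y\Big)\le\mathbb E|\hat\lambda^2(n_1)-\lambda^2|/y.$$
The numerator is at most $2\lambda^2$, and it tends to $0$ uniformly over $\mathcal F$ as $n_1\to\infty$. This gives (4), and (3) when $n_0\to\infty$. Otherwise the remaining small values of $n$ are covered by $\hat\lambda^2(n)\ge(\xi_1-\xi_2)^2/(2n)$.

Under (B) and (C) we use the couplings of Sakhanenko (1985, 1984). Let $\Delta$ be the maximal distance, over $N$ steps, between $Y$ and a Gaussian walk with the same variance. For $p>2$ one can achieve $\mathbb E\Delta^p\le C_pN\,\mathbb E|\xi|^p$. If $a\,\mathbb E|\xi|^3e^{a|\xi|}\le\lambda^2$, one can achieve $\mathbb P(\Delta\ge y)\le(1+a\lambda\sqrt N)e^{-c_0ay}$, with $c_0$ universal. Hence the maximum in (2) exceeds a given constant with probability $O(k\ell\delta^{p-2})$ under (B) and $O(k\sqrt Ne^{-1/(C\delta)})$ under (C). Both tend to $0$.

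Next, with $V(n)=\sum_{i\le n}(\xi_i^2-\lambda^2)$,
$$(n-1)(\hat\lambda^2(n)-\lambda^2)=V(n)+\lambda^2-Y(n)^2/n.$$
For a centered i.i.d. walk with bounded $q$th moments, $q>1$, the probability of leaving $[-y,y]$ within $n$ steps is at most $Cny^{-q}+Ce^{-y^2/(Cn)}$. This is the inequality of Fuk and Nagaev (1971) combined with Etemadi's maximal inequality. For subexponential steps, Bernstein's inequality gives $Ce^{-\min(y,y^2/n)/C}$.

Apply these bounds to $V$ and $Y$ on dyadic blocks above $n_0$, with $y$ a small multiple of the block length. The probability that some $\hat\lambda_x^2(n)$, $n\ge n_0$, leaves $[\lambda_x^2/2,2\lambda_x^2]$ is then $O(kn_0^{1-p/2})$ under (B) and $O(ke^{-n_0/C})$ under (C). This proves (3).

For (4), let $y$ be any fixed multiple of $(\delta\ell)^{-2}$. Apply the bounds to $V$ on $[1,N]$, and to the event $Y(n)^2>ny$ on dyadic blocks. Summed over $x$, the probabilities are $O(k\delta^{p-2}\ell^{p+1})$ under (B), and
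$$O\big(ke^{-1/(C\delta^2\ell^5)}+k(\log N)e^{-1/(C\delta^2\ell^2)}\big)$$
under (C). Both tend to $0$. ∎

We now define the perturbed continuous-time procedure. Given numbers $g_x\ge0$ for the inferior alternatives, define *weights*
$$L_b(s)=e^{W_b(s)+s/2},\qquad L_x(s)=e^{-g_xs}M_x(s),\qquad M_x(s)=e^{W_x(s)-s/2}\quad(x\ne b).$$
Also put
$$\Lambda=\sum_{x\ne b}L_x,\qquad m(s)=\mathbb E\Lambda(s)=\sum_{x\ne b}e^{-g_xs},\qquad R=\Lambda/L_b.$$
The function $m$ is nonincreasing and log-convex. For inferior $x$, both $L_x$ and $L_x/L_b$ are supermartingales. More generally, for $0<v\le1+g_x$,
$$(L_x/L_b)^v\text{ is a supermartingale with mean }e^{(v^2-v-vg_x)s}\text{ at time }s.\tag{5}$$
By the *maximal inequality* we mean $\mathbb P(\sup X\ge y)\le\mathbb EX_0/y$ for nonnegative supermartingales $X$.

Let $P^*\le P_0\le(1-c)^{k-1}$. An *$\varepsilon$-schedule* consists of a starting time $u\in[0,\varepsilon]$ and removal times $\tau_x\in[u,\infty]$ that satisfy (a) and (b) below. We write
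$$A(s)=\{x:\tau_x>s\},\quad S(s)=\sum_{\tau_x>s}L_x(s),\quad S(s-)=\sum_{\tau_x\ge s}L_x(s),\quad P(s)=P_0(1-c)^{|A(s)|-k}.$$

- **(a)** $L_x(s)\ge ce^{-\varepsilon}S(s)$ whenever $s\ge u$ and $x\in A(s)$.
- **(b)** $L_x(\tau_x)\le ce^{\varepsilon}S(\tau_x-)$ whenever $\tau_x<\infty$.

The schedule *fails* at a finite time $\zeta\ge u$ if
$$L_b(s)\le e^\varepsilon P(s)S(s)\quad\text{for all }s\in[u,\zeta),\tag{6}$$
and either $\tau_b=\zeta$, or $\tau_b>\zeta$ and some inferior $x\in A(\zeta)$ has $L_x(\zeta)\ge e^{-\varepsilon}P(\zeta)S(\zeta)$. In the second case we say that $x$ is *selected*.

Schedules may be random and need not be adapted. For small $\varepsilon$, selection of $x$ requires $L_x\ge y_0L_b$, where $y_0>1$ depends only on $P^*$. Either kind of failure requires $R(\zeta)\ge1$.

**Lemma 2.** *Fix $\varepsilon>0$ and let $g_x=(\mu_b-\mu_x)/\delta-1$. For small $\delta$, BIZ can be coupled with Brownian motions $W_x$, a pair $(A_0,P_0)$ independent of them, and an $\varepsilon$-schedule on the alternatives in $A_0$, so that $b\in A_0$, $P^*\le P_0\le(1-c)^{|A_0|-1}$, and*
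$$\mathbb P(\text{BIZ does not select }b)\le\mathbb P(\text{the schedule fails})+\varepsilon.$$

*Proof.* *Step 1: a good event.* We choose constants, in the order listed, so that the following statements hold together with probability at least $1-\varepsilon$ for small $\delta$.

First, $R(s)\le(1-P^*)/(2k)$ for $s\ge H-1$, where $H$ is a large multiple of $\ell$. This follows from (5) with $v=1/2$, since $R^{1/2}\le\sum_{x\ne b}(L_x/L_b)^{1/2}$. Take $N=\lceil2H\max_x\lambda_x^2/\delta^2\rceil$.

Second, all true variances, all $\hat\lambda_x^2(n)$ with $n_0\le n\le N$, and all $B_x$ lie in $[1/K,K]$. Moreover,
$$\delta^2\big(n_0+1+n|\hat\lambda_x^2(n)-\lambda_x^2|\big)\le h$$
for these $n$, with a deterministic $h=o(\ell^{-2})$. This uses (1), (3) and (4). In the rest of this proof, $C$ denotes constants depending only on $K$ and $P^*$. We take $\varepsilon_1>0$ sufficiently small in terms of these constants and $\varepsilon$.

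Third, each $W_x$ oscillates by at most $\varepsilon_1$ on subintervals of $[0,2H]$ of length $u_0$, where $u_0\le\varepsilon_1$ is a small multiple of $1/\ell$. The exceptional probability is $O(kHu_0^{-1}e^{-\varepsilon_1^2/(Cu_0)})$, which is small uniformly in $k$.

Fourth, the difference in (2) is at most $C\varepsilon_1$ whenever $\delta^2n/\lambda_x^2\le2H$. Here we construct $W_x$ from the samples after the first $N_0=\lceil u_0/\delta^2\rceil$, independently of the first $N_0$ samples of all alternatives. Applying (2) and the oscillation bound separately to these first blocks shows that they contribute at most $C\varepsilon_1$. The time shift contributes at most $C\varepsilon_1$ as well.

Finally, call $x$ *distant* if $g_x>G$, where $G$ is a large multiple of $\ell^2$. Except with probability $ke^{-G/2}$, every distant $x$ has $W_x(s)-W_b(s)\le1+g_xs/2$ for all $s$. Consequently
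$$L_x(s)\le\varepsilon_1L_b(s)/k\quad\text{for distant }x\text{ and }s\ge u_0/(2K).\tag{7}$$

*Step 2: the sample sizes stay synchronized.* Work on the good event. Put $v_{tx}=\delta^2n_{tx}/\lambda_x^2$ and $\hat v_{tx}=\delta^2n_{tx}/\hat\lambda_{tx}^2$. These differ by at most $K^2h$, and by a factor of at most $K^2$. Let $w_t$ be the smallest $v_{tx}$ among the contenders at the start of stage $t$. It is nondecreasing. We claim that, while $w_t\le H$, every contender satisfies
$$w_t\le v_{tx}\le\min(w_t+Ch,\ Cw_t),\qquad w_{t+1}\le w_t+Ch.\tag{8}$$

The bounds on $v_{0x}$ are clear. At stage $t$, alternative $x$ is sampled only if $\hat v_{tx}<\hat v_{tz}+K^2\delta^2$, and it receives at most $K^3+1$ samples. The choice of $z$ gives $\hat v_{tz}\le\min(w_{t+1}+K^2h,K^2w_{t+1})$. Since $w_{t+1}\ge\delta^2/K$, a sampled alternative satisfies the bounds at stage $t+1$, with a constant independent of $t$. An unsampled one inherits them. The last bound in (8) follows from $w_{t+1}\le v_{tx}+C\delta^2$ for any surviving $x$. For the variant with fixed $z$, (8) is immediate.

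Consider any evaluation of $q$ at stage $t$, and put $s=\delta^2\beta_t$. This is a weighted average of the $\hat v_{tx}$, so $|s-w_t|\le Ch$ and $s\le Cw_t$. If $s>0$, then
$$\delta\beta_t(\bar Y_{tx}-\mu_x)=(s/v_{tx})\,\delta Y_x(n_{tx})/\lambda_x^2.$$
We have $|s/v_{tx}-1|\le C\min(1,h/v_{tx})$ and $|\delta Y_x(n_{tx})/\lambda_x^2|\le C\varepsilon_1(1+v_{tx}/u_0)$. Since $h\le u_0$, it follows that
$$\big|\delta\beta_t(\bar Y_{tx}-\mu_b+\delta/2)-\log L_x(s)\big|\le C\varepsilon_1.\tag{9}$$
So BIZ computes $q$ from the weights $L_x(s)$, up to factors $e^{\pm C\varepsilon_1}$. This is also true when $s=0$.

Assign to stage $t$ the strictly increasing time $r_t=w_t+ht/(t+1)$. For alternatives that are not distant, we may replace $s$ in (9) by any time within $Ch$ of $r_t$, because $Gh\to0$.

Each stage takes at least one sample, so a run that continues must reach a stage with $s\in[H-1,H]$. If $b$ is then a contender, its $q$ is at least $1-(1-P^*)/k\ge(P^*)^{1/(k-1)}$. The last number bounds $P$ whenever $|A|\ge2$, and $P\le1$ always. Hence $b$ is selected.

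*Step 3: the schedule.* Let $t_0$ be the last stage at which no alternative has more than $N_0$ samples. Up to that stage $s\le Cu_0$. By (9), no exponent in $q$ exceeds that of $b$ by more than $C\varepsilon_1$. Since $kc\le\kappa<1$ and $P^*>1/2$, BIZ neither removes $b$ nor selects another alternative.

Let $A_0$ be the contenders after stage $t_0$ that are not distant, and let $P_0$ be the threshold then. If BIZ has already stopped, lost $b$ or become undefined, take $(A_0,P_0)=(\{b\},P^*)$. This pair is determined by the first blocks of samples, so it is independent of the $W_x$. It satisfies the stated bounds because each removal multiplies $P$ by at most $1/(1-c)$.

Start the schedule at $u=r_{t_0+1}\le Cu_0$, and remove members of $A_0$ at the times of the stages at which BIZ removes them. Once BIZ stops or removes $b$, continue by removing an alternative whenever equality occurs in (a). Off the good event use any $\varepsilon$-schedule.

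After stage $t_0$ we have $s\ge u_0/(2K)$. By (7), while $b$ remains, distant alternatives change the denominator of $q$ and the threshold $P$ by a total factor of at most $e^{C\varepsilon_1}$. Every contender has $q>c$ at the end of a stage, so (9) gives (a) and (b).

The same reasoning shows that members of $A_0$ are removed with $q\in[ce^{-C\varepsilon_1},c]$. Because $kc\le1$, the actual threshold is within a factor $e^{C\varepsilon_1}$ of $P(s)$. Likewise, the removals in one stage change $P(s)S(s)$ by a factor within $e^{\pm C\varepsilon_1}$. Thus (6) holds until BIZ stops or removes $b$, and an error of BIZ is a failure of the schedule. ∎

The remaining lemmas concern only the Brownian weights, and $k$ denotes the number of alternatives in the schedule.

**Lemma 3.** *Consider a rule that is equivariant under permutations of the weight paths. Suppose that at a stopping time $\sigma$ it outputs an alternative $\hat x$ and a set $D$ with $\sum_{y\in D\setminus\{\hat x\}}L_y(\sigma)\le rL_{\hat x}(\sigma)$, where $r\le1$. Then*
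$$\mathbb P(\sigma<\infty,\ \hat x\ne b,\ b\in D)\le r\,\mathbb P(\sigma<\infty,\ \hat x=b).$$

*Proof.* Exchanging the drifts of $x$ and $b$ has likelihood ratio $(L_x/L_b)^{1+g_x}$. Therefore, on $\{\sigma<\infty\}$,
$$\mathbb P(\hat x=x,\ b\in D)=\mathbb E\big[(L_x/L_b)^{1+g_x}(\sigma);\ \hat x=b,\ x\in D\big].$$
On the event on the right, $L_x\le L_b$, so lowering the exponent to $1$ gives an upper bound. Sum over $x\ne b$. ∎

Fix $\theta\in(0,1)$ with $\kappa(1+3\theta)<1$. The next lemma bounds the total weight from above and the surviving weight from below.

**Lemma 4.** *For every $\eta\in(0,1)$ there are constants $s_1\in(0,1)$, $K\ge4$ and $C$, depending only on $\eta$ and $P^*$, and an event $\mathcal B$ of probability at least $1-\eta$, with the following properties. Put $\psi(s)=1+3\theta$ for $s<s_1$ and $\psi(s)=K(1+s)^3$ for $s\ge s_1$.*

*(i) On $\mathcal B$, we have $\Lambda\le(1+\theta)m$ and $L_b>\kappa(1+3\theta)$ on $[0,s_1)$, and $\Lambda\le\eta\psi m/4$ on $[s_1,\infty)$.*

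*(ii) Let $Z(s)$ be the total weight of the inferior alternatives that stay above $c\psi m$ throughout $[0,s]$. For all $t\ge0$ and $y\ge1$,*
$$\mathbb P\big(\mathcal B,\ L_b(s)+Z(s)\le y\text{ for some }s\le t\big)\le Cy/m(t).$$

*Proof.* (i) Number the inferior alternatives by increasing $g_x$, and let $\bar M_j=j^{-1}\sum_{x\le j}M_x$. Summation by parts gives $\Lambda\le m\max_j\bar M_j$. Now $\bar M_j(s)$ is a martingale in $s$ and a reverse martingale in $j$. Applying Doob's inequality in each variable gives
$$\Big\|\sup_{s\le s_1,\,j}|\bar M_j(s)-1|\Big\|_2\le4(e^{s_1}-1)^{1/2},\qquad \Big\|\sup_{s\le t,\,j}\bar M_j(s)\Big\|_{1+1/t}\le(1+t)^2e^{1/2}.\tag{10}$$
Choose $s_1$ small. Then apply Markov's inequality at $t=1,2,4,\dots$ and choose $K$ large.

(ii) Fix $\theta_1\in(\kappa(1+3\theta),1)$ and put $\varphi=\kappa\psi/\theta_1$, so that $\varphi<1$ on $[0,s_1)$. Let $\tilde L_b=L_b/L_b(1)$. For a large constant $a\ge1$, we may include in $\mathcal B$ the conditions $L_b(1)\ge1/a$ and $a\tilde L_b>\varphi$ on $[1,\infty)$.

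Put $w_x=e^{-g_xt}$ and $I=\{x\ne b:w_x\ge\theta_1m(t)/k\}$. Then $\sum_Iw_x\ge(1-\theta_1)m(t)$. For $x\in I$ and $s\le t$, log-convexity of $m$ gives $e^{-g_xs}\ge\theta_1m(s)/k$. Such an $x$ therefore contributes at least $w_xM_x(s)$ to $Z(s)$ if $M_x>\varphi$ on $[0,s]$.

Let $I'$ consist of those $x\in I$ with $M_x>\varphi$ on $[0,1]$ and $M_x(1)\ge a$. These events are independent and have a fixed positive probability. Since $w_x\le1$, Chebyshev's inequality gives $\sum_{I'}w_x\ge m(t)/C$ except with probability $C/m(t)$. When this holds, $Z\ge m(t)/C$ up to time $\min(1,t)$, after increasing $C$. This settles these times, because the claim is trivial if $Cy\ge m(t)$.

For later times, condition on the paths up to time $1$. Put $\tilde M_x=M_x/M_x(1)$, let $\chi_x(s)$ be the indicator that $a\tilde M_x>\varphi$ on $[1,s]$, and define
$$\tilde Z=\sum_{x\in I'}w_x\tilde M_x\chi_x,\qquad\sigma=\inf\{s\ge1:\tilde Z(s)\le ay\}.$$
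Let $E$ be the event that $\mathcal B$ holds and $L_b+Z\le y$ somewhere in $[1,t]$. At such a time $\tilde L_b+\tilde Z\le ay$.

Now replace one path $\tilde M_x$, $x\in I'$, by $\tilde L_b$. On $E$ the modified system has $\chi_x\equiv1$ and $\sigma\le t$, since $w_x\le1$. The law of $\tilde L_b$ has density process $\tilde M_x$ with respect to the law of $\tilde M_x$. Hence, conditionally,
$$\mathbb P(E)\le\mathbb E[\tilde M_x(\sigma)\chi_x(\sigma);\ \sigma\le t].$$
Multiplying by $w_x$ and summing gives $\mathbb P(E)\sum_{I'}w_x\le ay$. ∎

Part (i) and property (b) have the following consequence on $\mathcal B$, for small $\varepsilon$.

**(†)** *Suppose that $L_b(s)\le\theta m(s)$, or that $s\ge s_1$ and $R(s)\ge\eta$. Then $e^\varepsilon S(s-)\le\psi(s)m(s)$, so no alternative with weight above $c\psi(s)m(s)$ is removed at time $s$.*

We next identify the elimination boundary when a positive fraction of the alternatives have bounded $g_x$.

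**Lemma 5.** *Consider schedules with $\varepsilon\to0$, $k\to\infty$ and $kc\to\alpha>0$. Suppose the empirical law of the $g_x$ converges on $[0,\infty]$, and that the restriction $\nu$ of the limit to $[0,\infty)$ has mass $\rho>0$. Fix $T>0$. There are a deterministic continuous function $f$, with $0<f(s)\le\alpha\int e^{-gs}\nu(dg)$, and a number $U\ge0$ such that:*

*(i) In probability, $cS(s)$ and $cS(s-)$ converge to $f(s)$ uniformly on compact subsets of $(0,T]$, and $\sup_{s\le T}\max_xL_x(s)/S(s)\to0$.*

*(ii) $P(T)\ge P^*e^{\alpha U}-o_{\mathbb P}(1)$, and $\mathbb P(L_b>f\text{ on }[0,T])\ge e^{-\alpha U}$.*

*Proof.* *Limit points.* Fix $T'>T$ and consider the empirical law of the triples $(g_x,W_x|_{[0,T']},\tau_x\wedge T')$, $x\ne b$. By the law of large numbers, the joint law of its first two coordinates converges in probability to the product of the limiting law of $g$ and Wiener measure. The average of $\sup_{s\le T'}M_x(s)^2$ also converges, which gives uniform integrability. The contribution of $b$ to $cS$ tends to $0$.

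Pass to a subsequence along which these convergences are almost sure, and fix an outcome. The empirical laws are tight. Let $\pi$ be a limit point, and pass to a subsequence converging to it. Put $L^g(t)=e^{W(t)-t/2-gt}$, with $L^\infty=0$, and
$$f(t)=\alpha\int L^g(t)1\{\tau>t\}\,d\pi.$$
If $t_n\to t<T'$, the portmanteau theorem gives
$$f(t)\le\liminf cS(t_n)\le\limsup cS(t_n-)\le f(t-)\le\alpha<1,\tag{11}$$
where $f(0-)$ means $\alpha$.

Every point in the support of $\pi$ is a limit of actual triples. For $\pi$-almost every triple with $g<\infty$, property (b) therefore gives $L^g(\tau)\le f(\tau-)$ if $\tau<T'$. In particular $\tau>0$. Property (a) gives $L^g\ge f$ on $(0,\tau)$.

Thus $\tau=t\in(0,T')$ forces $L^g(t)=f(t-)$, which has probability zero for each fixed $t$. Hence $f$ is continuous, with $f(0)=\alpha\rho$. It is positive because paths that stay above $\alpha$ are not removed.

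For $0<r<t$, the minimum of $\log(L^g/f)$ on $[r,t]$ has no atoms, since it is $W(r)$ plus an independent variable. So paths almost surely do not touch $f$ without crossing it, and
$$f(t)=\alpha\int\mathbb E\big[L^g(t);\ L^g>f\text{ on }[0,t]\big]\,\nu(dg).\tag{12}$$

*Uniqueness.* Let $f_1,f_2$ be positive continuous solutions of (12), and let $\sigma_1,\sigma_2$ be their hitting times by the same path. Let $\mathbb E_\nu$ include integration against $\nu$. Define
$$d_1(t)=\alpha\,\mathbb E_\nu[L^g(t);\ \sigma_2\le t<\sigma_1],\qquad e_1(t)=\alpha\,\mathbb E_\nu[L^g(\sigma_2);\ \sigma_2\le t,\ \sigma_2<\sigma_1],$$
and define $d_2,e_2$ symmetrically. These functions are continuous, and $f_1-f_2=d_1-d_2$.

Since $L^g$ is a supermartingale, $d_i-e_i$ is nonincreasing. If $\sigma_2<\sigma_1$, then $f_2(\sigma_2)>f_1(\sigma_2)$. So the measure $de_1$ is carried by $\{d_2>d_1\}$, and $de_2$ is carried by $\{d_1>d_2\}$. The chain rule for continuous functions of bounded variation now gives
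$$d\max(d_1,d_2)=1\{d_1\ge d_2\}\,dd_1+1\{d_2>d_1\}\,dd_2\le0.$$
Both $d_i$ start at $0$, so $f_1=f_2$. All limit points thus give the same $f$. Statement (i) follows from (11) and $\max_x\sup_{s\le T}L_x(s)=o_{\mathbb P}(k)$.

*Proof of (ii).* Let $p_g(t)$ be the probability that $L^g$ hits $f$ by time $t$. Put $U(t)=\int p_g(t)\nu(dg)\ge\rho p_0(t)$ and $U=U(T)$. The fraction of alternatives removed by time $T$ is at least $U-o_{\mathbb P}(1)$, which gives the bound on $P(T)$.

Optional stopping in (12) gives $df\le-\alpha f\,dU$. Hence $f\le\alpha\rho e^{-\alpha\rho p_0}$. The law of $L_b$ has density process $L^0$ with respect to that of $L^0$, so
$$\mathbb P(L_b\text{ hits }f\text{ by time }T)=\int_0^Tf\,dp_0\le1-e^{-\alpha\rho p_0(T)}\le1-e^{-\alpha U}.\qquad∎$$

**Lemma 6.** *There is a function $\omega$, depending only on $P^*$ and satisfying $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that every random $\varepsilon$-schedule fails with probability at most $1-P^*+\omega(\varepsilon)$.*

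*Proof.* Take any sequence of parameters and schedules with $\varepsilon\to0$. It suffices to find a subsequence along which the limit superior of the failure probability is at most $1-P^*$. We may assume $k\ge2$. Define $t_*\ge0$ by
$$m(t_*)=e^{t_*/2}.$$
Along a subsequence, one of the following three cases holds. In Cases 2 and 3, $\eta>0$ is small and fixed, and constants in $O(\eta)$ depend only on $P^*$.

**Case 1: $c$ has a positive limit.** Then $k\le\kappa/c$ is bounded. We may assume that $k$ is constant, $P_0$ converges, and each $g_x$ converges in $[0,\infty]$. Let $J$ consist of $b$ and the alternatives for which this limit is finite.

Fix the Brownian paths. On a short initial interval, the weights in $J$ are near $1$ and no weight is much larger. No failure occurs there, and no member of $J$ is removed. By (a), all other alternatives are removed by time $o(1)$. The threshold then tends to some $P_1$ with $P^*\le P_1\le(1-\lim c)^{|J|-1}$.

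If $J=\{b\}$, no failure is possible. Otherwise run the continuous-time procedure on $J$ with the limiting parameters. It selects $b$ with probability at least $P_1$. Almost surely, its finitely many decisions have two properties.

First, exactly one of the equalities $q_x=c$, $q_y=P$ holds at each decision, unless $|A|=2$ and $P=1-c$. Indeed, for $|A|\ge3$ two such equalities define a smooth submanifold of codimension two, which Brownian motion does not hit. All the inequalities $c<q_x<P$ are strict just after a removal that leaves at least two contenders, since the remaining $q_x$ and $P$ are all divided by $1-c$.

Second, the boundary that is reached is crossed immediately. This is because $\log(q_x/(1-q_x))$ is a continuous semimartingale with bounded drift and with quadratic variation rate in $[1,2]$.

Fix such paths on which $b$ is selected, and take small disjoint neighborhoods of the decision times. We argue by induction over the decisions, far enough along the sequence. Between the neighborhoods, strictness of the inequalities rules out removal and failure. In the neighborhood of a removal, (a) forces that removal, (b) allows no other, and no inferior alternative can be selected. In the last neighborhood, either (6) is violated or only $b$ remains. So the schedule does not fail, and Fatou's lemma completes this case.

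**Case 2: $c\to0$ and $t_*\le\bar t$ for a constant $\bar t>0$.** Put $\bar P=P_0(1-c)^{1-k}\in[P^*,1]$. Each step below discards an event of probability $O(\eta)+o(1)$.

*Early times.* For $v\ge e^{\bar t/2}$,
$$\sum_{x\ne b}\mathbb P(\sup L_x\ge v)=\sum_{x\ne b}v^{-1-2g_x}=m(2\log v)/v\le e^{\bar t/2}/v.$$
So for a large constant $y$, no inferior weight ever exceeds $y/3$. Take $K_1\ge e^{\bar t/2}$ large and let $t_1=\inf\{s:m(s)\le K_1\}\le\bar t$. If $t_1>0$, we may assume $L_b\le\theta K_1\le\theta m$ on $[0,t_1]$. By (†) and Lemma 4(ii), $S\ge L_b+Z>y$ there as long as $b$ remains. Hence no inferior alternative is selected before $t_1$.

*Reduction to a bounded set.* Let $J=\{b\}\cup\{x:g_x\le G\}$ for a large constant $G$. Then $|J|\le1+K_1e^{G\bar t}$. By (5), the supermartingale $\sum_{x\notin J}(L_x/L_b)^{G/2}$ has mean at most $K_1$ at time $t_1$, provided $G\ge4$. So the probability that some $x\notin J$ is selected at or after $t_1$ is at most $K_1y_0^{-G/2}$.

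Put $h=G^{-1/2}$. At time $t_1+h$, the mean of $\sum_{x\notin J}L_x/L_b$ is at most $K_1e^{-\sqrt G}$. Writing $R_J=\sum_{x\in J\setminus\{b\}}L_x/L_b$, we may thus assume that
$$R\le R_J+\eta\quad\text{on }[t_1+h,\infty).\tag{13}$$
Since $|J|$ is bounded, we may also assume that $R<1$ after some constant time $T$.

With probability tending to $1$, no member of $J$ is removed by time $T$. On a short interval $[0,s']$ this follows from (10), $kc\le\kappa$, and the fact that the weights in $J$ are near $1$. On $[s',T]$ it follows from the maximal inequality, because log-convexity gives $cm(s')\le ck^{1-s'/\bar t}e^{s'/2}\to0$.

*The contest within $J$.* Suppose $x\in J$ is selected at time $\zeta\le T$, and let $j=|A(\zeta)\setminus J|$. By (a), $\sum_JL_y(\zeta)\le S(\zeta)(1-ce^{-\varepsilon})^j$. Also $P(\zeta)=\bar P(1-c)^{j+|J|-1}$. Since $jc\le1$,
$$L_x(\zeta)\ge(\bar P-o(1))\sum_{y\in J}L_y(\zeta).\tag{14}$$

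Let $\sigma$ be the first time $s\ge t_1$ at which a member of $J$ holds at least the fraction $\bar P-\eta$ of the weight of $J$. By Lemma 3 with $D=J$, that member is $b$ with probability at least $\bar P-\eta$. On this event $R_J(\sigma)\le r:=1/(\bar P-\eta)-1$. By (14), failure then requires $R_J$ to reach $1$ after $\sigma$.

Put $r'=\max(0,1/\bar P-1-2\eta)$. If $r'>0$ and $R_J(s)\le r'$ for some $s\ge\sigma+h$, then (13) contradicts (6), so no later failure is possible.

The process $\log R_J$ has negative drift and quadratic variation rate at most $2$. For large $G$ we may therefore assume $R_J\le r+\eta<1$ on $[\sigma,\sigma+h]$. By optional stopping, the probability that it subsequently reaches $1$ before $[0,r']$ is at most $(r+\eta-r')/(1-r')=O(\eta)$. The failure probability is thus at most $1-\bar P+O(\eta)+o(1)$.

**Case 3: $t_*\to\infty$.** Then $k\to\infty$. We may assume that $kc\to\alpha$ and that the empirical law of the $g_x$ converges, with mass $\rho$ on $[0,\infty)$.

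*Deterministic boundaries.* We define functions $f^-\le f^+\le c\psi m$. Let $A^-(s)$ be the set of alternatives that stay above $f^+$ on $[0,s]$, and let $A^+(s)\supset A^-(s)$ be the set that stay above $f^-$.

If $\alpha\rho=0$, take $f^+=c\psi m$, $f^-=0$ and $T=U=0$. Here $cm(s_1)\to0$, so $b\in A^-(\infty)$ with probability at least $1-\eta-o(1)$.

If $\alpha\rho>0$, choose $T>1$ so that $L_b>\psi$ on $[T,\infty)$ with probability at least $1-\eta$. Take $f$ and $U$ from Lemma 5. Choose $\eta'\in(0,1)$ so that the atomless variable $\min_{[s_1,T]}\log(L_b/f)$ lies in $[-\eta',\eta']$ with probability at most $\eta$. Put $f^\pm=e^{\pm\eta'}f$ on $[s_1,T)$. Elsewhere put $f^+=c\psi m$ and $f^-=0$. Since $f\le\lim cm$ and $K\ge4$, eventually $f^+\le c\psi m$.

In both situations, eventually,
$$\mathbb P(b\in A^-(\infty))\ge e^{-\alpha U}-O(\eta),\qquad\mathbb P\big(b\in A^+(T)\setminus A^-(\infty)\big)=O(\eta).\tag{15}$$
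Put $Q=P^*e^{\alpha U}-\eta\in(1/2,1)$ and $r=1/Q-1$. Say that $x$ *signals* at time $s$ if $x\in A^+(s)$ and
$$\sum_{y\in A^-(s)\setminus\{x\}}L_y(s)\le rL_x(s).$$

*The best alternative does not signal early.* Put $d=t_*^{1/4}$ and
$$\vartheta=\inf\{s:L_b(s)\ge e^{-d}m(s)\}.$$
With probability tending to $1$, we have $t_*/2\le\vartheta\le2t_*$, and $e^{-d/2}\le L_b\le e^{2t_*}$ on $[0,2t_*]$.

On this event, suppose $b$ signals at a time $s<\vartheta$, and let $2^j\le m(s)<2^{j+1}$. Then $2^{j+1}\ge e^{d/2}$. Also $Z(s)\le L_b(s)$, so
$$L_b(s)+Z(s)\le y_j:=1+2\min(2^{j+1}e^{-d},\ e^{2t_*}).$$
For each such $j$, apply Lemma 4(ii) at the last time $t\le2t_*$ with $m(t)\ge2^j$. The sum of the resulting bounds is
$$\sum_jCy_j2^{-j}=O\big(e^{-d/2}+(t_*+d)e^{-d}\big)\to0.$$
So $b$ signals before $\vartheta$ with probability at most $\eta+o(1)$.

*Exchange.* Let $\sigma$ be the time of the first signal and $\hat x$ the alternative that gives it, with ties broken at random. Since $R\to0$, we have $\sigma<\infty$ on $\{b\in A^-(\infty)\}$. Lemma 3 with $D=A^-(\sigma)$ gives
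$$\mathbb P(b\in A^-(\infty))\le(1+r)\,\mathbb P(\sigma<\infty,\ \hat x=b).$$
Let $\mathcal E$ be the event that $b\in A^-(\infty)$ and no inferior alternative signals before $\vartheta$. If $\hat x=b$ and $\sigma\ge\vartheta\ge T$, then $b\in A^+(T)$. The preceding step and (15) therefore yield
$$\mathbb P(\mathcal E)\ge Qe^{-\alpha U}-O(\eta)-o(1)\ge P^*-O(\eta)-o(1).$$

*Shift.* Let $\varrho=\inf\{s:R(s)\le\eta\}$. Let $\mathcal G$ be the event that $b\in A^-(\infty)$ and no inferior alternative signals during $[0,\varrho]$.

Add $2d\min(1,2s/t_*)$ to $W_b(s)$. The squared Cameron–Martin norm of this shift is $8d^2/t_*\to0$, so it changes the law of the paths by $o(1)$ in total variation.

Suppose the original paths lie in $\mathcal E\cap\mathcal B$ and $t_*/2\le\vartheta\le2t_*$. The boundaries are deterministic and $L_b$ only increases. Hence $b$ remains in $A^-(\infty)$, and no new inferior signal appears. At the original time $\vartheta$, the new value of $R$ is at most $e^{-d}\psi(2t_*)$, which is eventually less than $\eta$. So the shifted paths lie in $\mathcal G$, and
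$$\mathbb P(\mathcal G)\ge P^*-O(\eta)-o(1).$$

*Return to the schedule.* Since $m(s_1)\to\infty$, we have $L_b\le\theta m$ on $[0,s_1]$ with probability tending to $1$. By (†), Lemma 5(i), (a) and (b),
$$A^-(s)\subset A(s)\subset A^+(s)\quad\text{for all }s\le\varrho,$$
except with probability $\eta+o(1)$. By Lemma 5, with probability tending to $1$, no alternative is selected before $T$, and $e^{-\varepsilon}P(s)\ge Q$ for $s\ge T$. These two facts are trivial when $\alpha\rho=0$.

An inferior alternative selected by time $\varrho$ would therefore signal. So on $\mathcal G$, outside these exceptional events, there is no failure up to $\varrho$. After $\varrho$, the supermartingale $R$ reaches $1$ with probability at most $\eta$. The failure probability is at most $1-P^*+O(\eta)+o(1)$.

Letting $\eta\to0$ in Cases 2 and 3 completes the proof. ∎

### 4.3 The Main Result

**Theorem 1.** *Let $P^*\in(1/2,1)$. Suppose the $B_x$ are uniformly bounded, (1) holds, and one of (A), (B), (C) holds. Then, for every choice of $c=c(\delta)\in[0,1-(P^*)^{1/(k-1)}]$, the BIZ procedure with known or unknown variances satisfies*
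$$\lim_{\delta\to0}\ \inf_{\mu\in\mathrm{PZ}(\delta)}\ \inf_{F_1,\dots,F_k\in\mathcal F}\mathrm{PCS}=P^*.$$

*Proof.* Take any sequence of problems and fix $\varepsilon>0$. In the coupling of Lemma 2, the $W_x$ remain independent Brownian motions conditionally on $(A_0,P_0)$. Lemma 6 applies to the conditional law, so for small $\delta$,
$$\mathrm{PCS}\ge P^*-\omega(\varepsilon)-\varepsilon.$$
The sequence and $\varepsilon$ are arbitrary, which proves the lower bound.

For the upper bound, give one alternative $x$ the mean $\mu_b-\delta$. Work on the good event of Lemma 2, where every positive value of $\beta_t$ is at least $1/K$. For each $\delta$, place the other $k-2$ means so low that these alternatives have total $q$ at most $\varepsilon$ whenever $\beta_t>0$ and $b$ remains. While both $b$ and $x$ remain, $P=P^*+O(\varepsilon)$.

Let $a=\log(P^*/(1-P^*))$, and recall that $c\le1-P^*$. By (9), BIZ cannot select $b$ or remove $x$ before $\log(L_x/L_b)$ falls to $-a+O(\varepsilon)$. It makes an error if this process first rises to $a+O(\varepsilon)$. Since $L_x/L_b$ is a continuous martingale started at $1$, the latter event has probability
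$$\frac1{1+e^a}+O(\varepsilon)=1-P^*+O(\varepsilon).$$
Hence $\mathrm{PCS}\le P^*+O(\varepsilon)$ for these problems. ∎

## 5 EXAMPLES

The following examples show which hypotheses of Theorem 1 are needed. The first two use a known common variance, $n_0=0$ and $B_x=1$, so that $n_{tx}=t$.

**Example 1: the exponent $p-2$ is sharp.** Let $P^*>1/2$, $p>2$, $\gamma>p-2$ and $k=\lceil\delta^{-\gamma}\rceil$. Choose $a\in(0,1)$ with $2a<\gamma-p+2$, and put
$$\pi=\delta^{2-2a}/k,\qquad d=2(\log k)/\delta.$$
Give every alternative the noise $\xi=\xi'+d(I-\pi)$, where $\xi'$ is a fair random sign and $I$ is an independent Bernoulli$(\pi)$ variable. Since $d^p\pi\to0$, both the variance and the $p$th absolute moment tend to $1$. Let all inferior means equal $\mu_b-\delta$.

Call a sample with $I=1$ a jump, and let $N=\lfloor\delta^{a-2}\rfloor$. We have $kN\pi\to\infty$ and $k\pi\to0$. So with probability tending to $1$, the first jump occurs by stage $N$, is the only jump in its stage, and belongs to an inferior alternative.

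By Hoeffding's maximal inequality, the exponents in $q$ differ before that stage by $O_{\mathbb P}(\delta\sqrt{N\log k}+\delta^2N)=o_{\mathbb P}(1)$. Nothing is removed or selected. The jump then raises one exponent by $(2+o(1))\log k$, and that alternative is selected. Hence $\mathrm{PCS}\to0$ for every admissible $c$.

**Example 2: uniform validity fails for $P^*<1/2$.** Let $k=3$, $P^*\in(1/3,1/2)$ and $c=0$, with means $\delta$, $0$ and $-\delta^{-2}$. Let the noise of the best alternative equal $3$ with probability $0.1$ and $-1/3$ otherwise. Give the other two the mirror image of this distribution.

After one sample each, $q\to(1/2,1/2,0)$. BIZ therefore stops and selects the larger observation among the first two alternatives. So $\mathrm{PCS}\to0.19<P^*$.

**Example 3: a fixed first stage needs continuous noise.** Suppose the variances are unknown, $n_0$ is fixed, and the noise is a fair random sign. Some initial sample variance is zero with probability $1-(1-2^{1-n_0})^k$, whatever the value of $\delta$, and Step 4 is then undefined. This explains the two options for $n_0$ in (A).

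## 6 CONCLUSION

For $P^*>1/2$, the worst-case PCS of BIZ converges to its nominal level. This holds with estimated variances, non-normal samples and a growing number of alternatives. Under a $p$th moment bound, the growth exponent $p-2$ is the exact threshold for known variances, and every smaller exponent is also attainable with unknown variances. We do not claim that the growth limits in (C), or the first-stage sizes in (B) and (C), are best possible. The proof gives no rate of convergence.
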